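# Non-Stationary Limit Points of Trust-Region-Based Algorithms for Constrained Optimization Without Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

El-Alem proved, without assuming regularity, that the trust-region algorithms of Dennis, El-Alem, and Maciel generate a subsequence that is stationary in the limit. We show by three polynomial examples with two constraints that this conclusion does not extend to the whole sequence. In the first, the objective is strongly convex and the feasible set is a line with one nonregular point. With exact Hessians, exact subproblem solutions, and any multipliers obeying a given bound, an open set of starting points is attracted to a two-cycle containing a feasible, regular, non-stationary point. The second example produces such a cycle for all Hessian and multiplier estimates obeying a given bound, when the steps are computed exactly or by the dogleg method. In the third, suitably chosen uniformly positive definite and bounded Hessian estimates make the iterates converge to a non-stationary point outside an arbitrarily thin set of indices. We also give conditions under which all limit points of a bounded run are stationary. These include constant multipliers and analytic constraints, provided that there is only one constraint or the normal steps are Cauchy steps.

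**Key Words:** Equality constrained problems, global convergence, regularity assumption, Mayer-Bliss points, cycling, penalty parameter, trust region.

**AMS subject classification:** 65K05, 90C30, 90C55.

## 1 Introduction

Global convergence theorems for trust-region algorithms come in two strengths. The weaker ones say that some limit point of the iterates is stationary, and the stronger ones say that every limit point is. For unconstrained problems, Powell (1975)[13] proved a theorem of the first kind. Thomas (1975)[14] obtained the second kind for algorithms that require a fixed positive fraction of the predicted reduction. Yuan (1998)[16] showed by an example that this requirement cannot be dropped.

We study the same distinction for the problem

$$\text{(EQ)}\equiv\begin{cases}\textit{minimize} & f(x)\\ \textit{subject to} & C(x)=0,\end{cases}$$

where $f:\Re^n\to\Re$, $C:\Re^n\to\Re^m$, and $m<n$.

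Dennis, El-Alem, and Maciel (1997)[6] introduced a class of algorithms for (EQ), called the DEM class below. Its steps include those of Byrd and Omojokun (see [11]). Their theory assumes that the constraint gradients are linearly independent. El-Alem (1997)[8] removed this assumption and proved that a subsequence of the iterates satisfies one of four stationary conditions in the limit.

Analyses of other successive quadratic programming (SQP) methods have a similar limitation. When the weight of the constraints in the merit function is unbounded, they establish stationarity for the constraint violation, or the existence of a limit point that is infeasible or violates a constraint qualification. See Burke, Curtis, Wang, and Wang (2018)[2], Berahas, Curtis, O'Neill, and Robinson (2021)[1], and Oztoprak and Byrd (2026)[12]. Such conclusions leave open whether the other feasible limit points are stationary.

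Several failures of Newton-type methods are known. Chamberlain (1979)[5] found two-cycles for variable metric methods whose penalty weights need not be monotone. Wächter and Biegler (2000)[15] and Byrd, Marazzi, and Nocedal (2004)[4] studied line-search iterations that stall at infeasible non-stationary points. The DEM class has the usual protections against all of these failures: sufficient decrease, a nondecreasing penalty parameter, and a trust region. One might therefore expect a theorem of Thomas's kind to hold for it.

In this paper we show that no such theorem holds, even for polynomial problems and exact subproblem solutions. We know of no earlier example of a feasible non-stationary limit point for an algorithm with these three protections. We also show that El-Alem's subsequence can be arbitrarily thin.

The examples share one mechanism. Near a nonregular point, the linearized constraints can demand a step of fixed length although the infeasibility is arbitrarily small. This step goes uphill to a regular point, and the penalty parameter is raised enough to have it accepted. The algorithm then descends to the nonregular point and arrives with a smaller infeasibility, so the process repeats.

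We write $f_k$ for $f(x_k)$, and similarly for other functions. The columns of $\nabla C$ are the constraint gradients. A superscript $+$ marks a value at the trial point $x^+=x+s$. All norms are Euclidean.

Sections 2–4 recall the algorithms, the assumptions, and the stationary points. Section 5 states the results, and Section 6 contains preparatory lemmas. The examples are analyzed in Sections 7 and 8, and the positive result is proved in Section 9. Section 10 contains concluding remarks.

## 2 General Trust-Region-Based Algorithms

This section describes the DEM class in the form studied in [8]. Its constants are $\tau\in(0,1)$, $r_1,r_2\in(0,1]$, $K_0\ge1$, $0<\eta_1<\eta_2<1$, $0<\alpha_1<1<\alpha_2$, $\hat\rho>0$, and $0<\delta_{\min}\le\delta_0\le\delta_{\max}$.

### 2.1 Computing a Trial Step

Let $\ell(x,\lambda)=f(x)+\lambda^TC(x)$. Given $x_k$, a multiplier estimate $\lambda_k$, and a symmetric matrix $H_k$, set

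$$q_k(s)=\ell_k+\nabla_x\ell_k^Ts+\tfrac12s^TH_ks,\qquad D_k(s)=\|C_k\|^2-\|C_k+\nabla C_k^Ts\|^2 .$$

The columns of $W_k$ form a basis of the null space of $\nabla C_k^T$. For the current radius $\delta$, let $s^{mn}$ be the minimum-norm maximizer of $D_k$ on $\|s\|\le\tau\delta$. The normal Cauchy step $s^{cp}$ maximizes $D_k$ on the same ball along $-\nabla C_kC_k$.

A trial step has the form $s=s^n+s^t$, where $\|s\|\le\delta$, $\nabla C_k^Ts^t=0$, and

$$\|s^n\|\le\min\{\tau\delta,\;K_0\|s^{mn}\|\},\qquad D_k(s^n)\ge r_1D_k(s^{cp}).\tag{2.1}$$

The decrease $q_k(s^n)-q_k(s)$ must be at least $r_2$ times that of the tangential Cauchy step. The latter minimizes $q_k$ from $s^n$ along $-W_kW_k^T\nabla q_k(s^n)$ inside the trust region.

When the linearized constraints $C_k+\nabla C_k^Ts=0$ are consistent, we call their minimum-norm solution the *Gauss-Newton step*. The minimizer of $q_k$ subject to them is the *SQP step*.

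**Definition 2.1** *An algorithm of the class is* standard *if $s^n$ is the Gauss-Newton step whenever that step exists and has length at most $\tau\delta$, and $s^t$ decreases $q_k$ at least as much as the tangential Cauchy step.*

Dogleg methods are standard. So is the method with *exact steps*, in which $s^n=s^{mn}$ and $s^t$ minimizes $q_k(s^n+s^t)$ over the null space inside the trust region.

### 2.2 Testing the Step and Updating the Parameters

The merit function is $\Phi(x,\lambda;\rho)=\ell(x,\lambda)+\rho\|C(x)\|^2$. With a trial multiplier $\lambda^+=\lambda_k+\Delta\lambda$, put $D=D_k(s)$ and

$$E=q_k(s)-q_k(0)+\Delta\lambda^T(C_k+\nabla C_k^Ts),$$

$$Pred=\rho D-E,\qquad Ared=\Phi(x_k,\lambda_k;\rho)-\Phi(x^+,\lambda^+;\rho).$$

The algorithm stops if $D=0$ and $Pred\le0$. Otherwise, if $\rho D<2E$, it raises $\rho$ to $2E/D+\hat\rho$, following El-Alem (1991)[7]. After this update $\rho D\ge2E$, and hence

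$$Pred\ge\max\{\tfrac12\rho D,\;|E|\}.\tag{2.2}$$

As in the analysis of [8], a raised value is kept for subsequent trials. The value at the end of iteration $k$ is $\rho_k$, and $\rho_{-1}=1$.

If $Ared/Pred<\eta_1$, a new trial is made with radius $\alpha_1\|s\|$. Otherwise the step is accepted and is denoted by $s_k$. The next radius is $\max\{\delta,\delta_{\min}\}$ if the ratio is below $\eta_2$, and $\min\{\delta_{\max},\max\{\delta_{\min},\alpha_2\delta\}\}$ if it is not.

The termination tests of [8] are

$$\|W_k^T\nabla_x\ell_k\|+\|\nabla C_kC_k\|\le\varepsilon_{tol}\qquad\text{or}\qquad\|s\|\le\varepsilon_{tol}.\tag{2.3}$$

To study infinite runs, we take $\varepsilon_{tol}=0$.

## 3 General Assumptions

We use the assumptions of [8], together with boundedness of the iterates.

**A1)** All iterates and trial points lie in a compact convex set $\Omega$, near which $f$ and $C$ are twice continuously differentiable.

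**A2)** The multiplier estimates, including trial estimates, and the matrices $H_k$ are bounded.

**A3)** The singular values of the matrices $W_k$ lie in a compact subset of $(0,\infty)$.

Our examples have polynomial data and bounded iterates and estimates. They satisfy A1–A3 with orthonormal bases $W_k$.

## 4 Stationary Points

A point $x$ is *regular* if $\nabla C(x)$ has rank $m$. A feasible point is a *first-order point* if $\nabla f(x)$ lies in the range of $\nabla C(x)$. The four types of points considered in [8] can be combined as follows.

**Definition 4.1** *A feasible point is* stationary *if it is a Mayer-Bliss (Fritz John) point, that is, if it is a first-order point or is not regular. An infeasible point is* stationary *if $\nabla C(x)C(x)=0$.*

For bounded iterates, El-Alem's theorem gives the following statement.

**Theorem 4.2** ([8, Theorem 5.1]) *Under A1–A3, every infinite run has a stationary limit point.*

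## 5 Main Results

The first example has variables $x=(u,y,z)$. With $\theta=(1-\eta_1)/5$, let

$$\begin{aligned}f&=u^2+y^2+z^2+z(1-u)+\theta(u^4+8u),\\ C&=\big(w,\;z(u^4+z^4)+w^2(1+u+u^2)\big),\qquad w=y\,[1+\theta(u^2-u)].\end{aligned}\tag{5.1}$$

The objective is strongly convex, and the feasible set is the $u$-axis. The origin is the only nonregular feasible point, and it is not a first-order point. The only first-order point is the global minimizer, at the negative root of $2u+4\theta u^3+8\theta=0$. In particular, $(1,0,0)$ is feasible, regular, and not stationary.

**Theorem 5.1** *Let $\tau\delta_0\ge2$. For every $\Lambda\ge0$ there is a nonempty open set $U\subset\Re^3$ with the following property. Apply a standard algorithm to (5.1), with $x_0\in U$, with any multiplier estimates of norm at most $\Lambda$, and with $H_k=\nabla_x^2\ell(x_k,\lambda_k)$. Then every trial step is the SQP step and is accepted, and*

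$$x_{2j}\to(0,0,0),\qquad x_{2j+1}\to(1,0,0).$$

The second theorem shows that no rule for choosing the estimates within a given bound can protect a standard algorithm.

**Theorem 5.2** *Fix any values of the constants of Section 2. There are a polynomial map $C:\Re^3\to\Re^2$, a linear function $\hat f$, a nonempty open set $U$, and $\Gamma_0>0$ with the following property. Let $M>0$, $\Gamma\ge\Gamma_0M$, $f=\Gamma\hat f$, and $x_0\in U$. All standard algorithms whose Hessian and multiplier estimates have norm at most $M$ generate the same iterates. The even and odd iterates converge to two feasible points, one of which is regular and not stationary.*

The third example has variables $x=(u,v,y,z)$ and data

$$f=u+v,\qquad C=\big(w,\;u^2z+w^2(1+u)\big),\qquad w=y+v^2.\tag{5.2}$$

**Theorem 5.3** *Let $\tau\delta_{\min}\ge2$. There is a constant $M$ with the following property. Let $\mathcal S$ be any infinite set of nonnegative integers, no two of which are consecutive. There are a starting point and matrices $H_k$ with eigenvalues in $[1/M,M]$ such that the algorithm with exact steps and $\lambda_k=0$, applied to (5.2), satisfies*

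$$\lim_{k\in\mathcal S}x_k=x_S,\qquad\lim_{k\notin\mathcal S}x_k=x_R.$$

*Here $x_S$ is feasible and nonregular, while $x_R$ is feasible, regular, and not stationary.*

Thus no lower bound on the frequency of nearly stationary iterates can be added to Theorem 4.2, even on this one problem.

The conditions on the radii in Theorems 5.1 and 5.3 are normalizations. Replace $f(x)$ and $C(x)$ by $f(Lx)$ and $C(Lx)$, multiply $H_k$ by $L^2$, and divide all radii by $L$. This divides the iterates by $L$ and leaves $Ared$, $Pred$, and $\rho$ unchanged.

The last theorem describes cases in which Theorem 4.2 can be improved.

**Theorem 5.4** *Consider an infinite run satisfying A1–A3. Every infeasible limit point is stationary. Every limit point is stationary if*

$$\sum_k(\rho_k-\rho_{k-1})\|C_k\|^2<\infty,\tag{5.3}$$

*and also in each of the following cases.*

*(a) Every feasible limit point is regular.*

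*(b) $C$ is analytic near $\Omega$, $m=1$, and $\|\Delta\lambda\|=O(\|s\|)$ uniformly over all trials.*

*(c) $C$ is analytic near $\Omega$, the multiplier estimate is constant, and $s^n=s^{cp}$ in all trials.*

With constant multipliers, therefore, two constraints are the fewest possible in a polynomial counterexample. Since $m<n$, three variables are also the fewest possible.

## 6 Intermediate Results

We first quote four estimates. They are Lemmas 6.1, 6.2, 6.4, and 6.8 of [8].

**Lemma 6.1** *Assume A1–A3. There are positive constants $K_1,\dots,K_4$ such that every trial satisfies*

$$D\ge K_1\|\nabla C_kC_k\|\min\{\|\nabla C_kC_k\|,\delta\},\tag{6.1}$$

$$q_k(s^n)-q_k(s)\ge K_2\|W_k^T\nabla q_k(s^n)\|\min\{\|W_k^T\nabla q_k(s^n)\|,\delta\},\tag{6.2}$$

$$|Ared-Pred|\le K_3\rho\|s\|^2,\tag{6.3}$$

$$\delta\ge K_4\|\nabla C_kC_k\|.\tag{6.4}$$

It follows that an iteration begun at a non-stationary point finds an acceptable step. If $C_k\neq0$, then $D>0$, and (6.4) limits the number of rejections. If $C_k=0$, then $s^n=0$ and (6.2) gives $E\le-c\delta$ for some $c>0$. The penalty parameter stays fixed, and (6.3) gives acceptance for small $\delta$.

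The next lemma evaluates steps that satisfy the linearized constraints. Put $Q_k(s)=\nabla f_k^Ts+\frac12s^TH_ks$.

**Lemma 6.2** *If $C_k+\nabla C_k^Ts=0$, then $E=Q_k(s)-\lambda_k^TC_k$ and*

$$Ared-Pred=Q_k(s)-(f^+-f_k)-(\lambda^+)^TC^+-\rho\|C^+\|^2.\tag{6.5}$$

*If also $C_k\ne0$ and $E\ne0$, then*

$$\frac{Ared}{Pred}\ge1-\frac{|f^+-f_k-Q_k(s)|+|(\lambda^+)^TC^+|}{|Q_k(s)-\lambda_k^TC_k|}-2\frac{\|C^+\|^2}{\|C_k\|^2}.\tag{6.6}$$

**Proof:** We have $D=\|C_k\|^2$ and $\nabla_x\ell_k^Ts=\nabla f_k^Ts-\lambda_k^TC_k$, which give the two identities. Divide (6.5) by $Pred$. By (2.2), we may use $Pred\ge\frac12\rho\|C_k\|^2$ in the last term and $Pred\ge|E|$ in the others. □

The bound (6.6) does not involve $\rho$. This is why long steps can be accepted while $\rho_k\to\infty$.

All three examples have constraints of the following form.

**Lemma 6.3** *Let $C=(w,\;G+w^2h)$, where $w,G,h$ are smooth. The range of $\nabla C$ is spanned by $\nabla w$ and $\nabla G+w^2\nabla h$. The linearized constraints are equivalent to*

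$$\nabla w^Ts=-w,\qquad(\nabla G+w^2\nabla h)^Ts=w^2h-G.\tag{6.7}$$

**Proof:** The gradient of the second constraint is $\nabla G+w^2\nabla h+2wh\nabla w$. Subtract $2wh$ times the first linearized equation from the second. □

Where $G$ and $\nabla G$ are negligible compared with $w^2$, the second equation reads $\nabla h^Ts\approx h$, however small $w$ is.

## 7 Attracting Cycles

### 7.1 Exact Hessians

Consider (5.1), and write $a=1+\theta(u^2-u)$, $G=z(u^4+z^4)$, and $h=1+u+u^2$. Equations (6.7) become

$$y^+=-y\,\frac{a'(u)}{a(u)}\,s_u,\qquad(G_u+w^2h')s_u+G_zs_z=w^2h-G.\tag{7.1}$$

In this subsection, constants depend only on $\theta$ and $\Lambda$. The following lemma locates the SQP step near each point of the cycle.

**Lemma 7.1** *There is $K\ge1$ such that the following holds whenever $y>0$, $\|\lambda\|\le\Lambda$, and $H=\nabla_x^2\ell(x,\lambda)$.*

*(i) Let $e=\|(u,z)\|$ and $\mu=e^2+e^4/y^2$. If $\mu+y\le1/K$, the SQP step gives $\|(u^+-1,z^+)\|\le K\mu$.*

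*(ii) Let $e=\|(u-1,z)\|$. If $e+y\le1/K$, the SQP step gives $\|(u^+,z^+)\|\le K(e+y)$.*

*In both cases $x$ is regular and the reduced Hessian is positive.*

**Proof:** Suppose that $W$ spans the null space, $W^THW>0$, and $s^0$ solves (7.1). Then the SQP step is

$$s=s^0-\frac{W^T(\nabla f+Hs^0)}{W^THW}\,W.\tag{7.2}$$

(i) For small $\mu+y$ we have $w^2h'\ge y^2/2$, while $G$ and $\nabla G$ are $O(e^4)$. Also $u+h/h'=1+3u^2/(1+2u)$. Dividing the second equation in (7.1) by $w^2h'$ gives

$$(1+O(\mu))s_u+O(\mu)s_z=1-u+O(\mu).$$

Thus $x$ is regular, and we can take

$$W=(O(\mu),O(\mu),1),\qquad s^0=(1-u+O(\mu),\,O(y),\,-z).$$

The constraints depend on $z$ only through $G$, so the last row of $H$ is $(-1,0,2)+O(e^3)$. Hence $W^THW=2+O(\mu)$ and

$$W^T(\nabla f+Hs^0)=(2z+1-u)-(1-u)-2z+O(\mu)=O(\mu).$$

By (7.2), $s=s^0+O(\mu)$.

(ii) Put $\mu=e+y$. Now $G_z=1+O(\mu)$, while $G_u+w^2h'$ and $w^2h-G$ are $O(\mu)$. Thus $x$ is regular, and we can take $W=(1,O(\mu),O(\mu))$ and $s^0=(-1,O(\mu),O(\mu))$.

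The second derivatives of both constraints with respect to $u$ vanish on the $u$-axis. Therefore $H_{uu}$ and $f_u$ both equal $2+12\theta+O(\mu)$. In (7.2), the numerator is $O(\mu)$ and the denominator is $2+12\theta+O(\mu)$. Again $s=s^0+O(\mu)$. □

**Proof of Theorem 5.1:** Let $\beta=4K/\theta$, and for small $\varepsilon>0$ let

$$U=\{x:\;0<y<\varepsilon,\;\|(u,z)\|<\beta y\}.$$

We first follow the sequence of SQP steps, with arbitrary multipliers of norm at most $\Lambda$. Let $e_k$ be the distance of $(u_k,z_k)$ from $(0,0)$ for even $k$, and from $(1,0)$ for odd $k$. Note that $a(0)=a(1)=1$ and $a'(1)=-a'(0)=\theta$.

Suppose that $k$ is even and $x_k\in U$. Lemma 7.1(i) and (7.1) give

$$e_{k+1}\le K(\beta^2+\beta^4)y_k^2,\qquad y_{k+1}=(\theta+O(y_k))y_k.$$

For small $\varepsilon$ we therefore have $e_{k+1}\le y_{k+1}$. Lemma 7.1(ii) and (7.1) then give

$$y_{k+2}=(\theta+O(y_k))y_{k+1},\qquad e_{k+2}\le2Ky_{k+1}<\beta y_{k+2}.$$

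Hence $x_{k+2}\in U$. By induction, $y_k$ decreases geometrically and the sequence has the stated limits.

The second constraint is $O(y_k^2)$ at every iterate. For odd $k$ this follows from $e_k=O(y_k^2)$. Consequently,

$$\frac{\|C_{k+1}\|}{\|C_k\|}=\theta+O(\varepsilon),\qquad s_k=((-1)^k,0,0)+O(\varepsilon).$$

Next we show that a standard algorithm follows this sequence. As long as no step is rejected, the radius is at least $\delta_0$, so $\|s_k\|<2\le\tau\delta$. The Gauss-Newton step is the orthogonal projection of $s_k$ onto the range of $\nabla C_k$. It is therefore short enough to be taken as $s^n$. The null space is one-dimensional, and $q_k$ is strictly convex along it. The tangential Cauchy step thus leads to the unique minimizer $s_k$, which must be the trial step.

Up to errors $O(\varepsilon)$, the model change and the actual change of $f$ are as follows.

| | $Q_k(s_k)$ | $f_{k+1}-f_k$ |
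|---|---|---|
| $k$ even | $1+8\theta$ | $1+9\theta$ |
| $k$ odd | $-(1+6\theta)$ | $-(1+9\theta)$ |

For small $\varepsilon$, (6.6) gives

$$\frac{Ared}{Pred}\ge1-\frac{3\theta}{1+6\theta}-2\theta^2-O(\varepsilon)>1-5\theta=\eta_1.$$

Every step is therefore accepted. □

### 7.2 Arbitrary Bounded Estimates

By scaling, we may assume that $\delta_{\max}=1$. Let $d_k=\min\{1,\alpha_2^k\delta_0\}$, and let $J$ be the first index with $d_J=1$. The numbers $d_k$ are the radii of a run in which every ratio is at least $\eta_2$.

Define $\bar\xi_J=-1$ and $\bar\xi_k=\bar\xi_{k+1}-d_k^2$ for $k<J$. For $k>J$, let $\bar\xi_k$ take the values $0,-1,0,-1,\dots$ in turn. Then $\bar\xi_{k+1}=\bar\xi_k+d_k^2$ whenever $\bar\xi_k\ne0$.

For large $R$, put $R_k=(R^2+\bar\xi_k)^{1/2}$ and $\omega=\arcsin(1/R)$. Define

$$\omega_k=\arctan\frac{d_k}{R_k},\quad\bar\varphi_k=\frac\omega2+\sum_{i=k}^{J-1}\omega_i\quad(k<J),\qquad\omega_k=\omega,\quad\bar\varphi_k=(-1)^{k-J}\frac\omega2\quad(k\ge J).$$

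Fix $R$ so large that $\bar\varphi_0<\pi/2$ and $R_0\ge1+3/(\tau\delta_0)$.

Let $\bar p_k\in\Re^2$ have polar coordinates $(R_k,\bar\varphi_k)$. If $\bar\xi_k\neq0$, the step $\bar p_{k+1}-\bar p_k$ has length $d_k$ and is tangent at $\bar p_k$ to the circle of radius $R_k$ about the origin. If $\bar\xi_k=0$, it reverses the preceding step.

The variables are $x=(p,y)\in\Re^2\times\Re$. Let $\varphi$ be the polar angle of $p$, and let $\xi=\|p\|^2-R^2$. We take $\hat f$ to be minus the first coordinate of $p$, and we define $C$ as in Lemma 6.3 with

$$w=y+y^2,\qquad G=\xi^7\prod_{i=0}^J(\xi-\bar\xi_i),\qquad h=4-2\xi+\xi^2 .$$

In this subsection, constants depend only on $R$ and on the constants of the algorithm. The following lemma describes the steps that end on the boundary of the trust region.

**Lemma 7.2** *There is $K\ge1$ such that the following holds for every $k$. Let $e=|\xi-\bar\xi_k|$, $y>0$, and $e^2\le y\le1/K$. Then $x$ is regular, the null space is spanned by $W=(-\sin\varphi,\cos\varphi,0)$, and the Gauss-Newton step is shorter than $\tau\delta_0$. The two solutions of (6.7) of length $d_k$ give*

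$$y^+=\frac{y^2}{1+2y},\qquad|\xi^+-\bar\xi_{k+1}|\le K(e^2+y^2),\qquad\varphi^+=\varphi\pm(\omega_k+O(e+y)).$$

**Proof:** Write $s=(s_p,s_y)$ and $\sigma=2p^Ts_p$. The first equation of (6.7) gives the formula for $y^+$, and $|s_y|\le y$. The second is

$$(G'+w^2h')\sigma=w^2h-G,$$

where primes denote derivatives with respect to $\xi$.

If $\bar\xi_k\ne0$, it is a simple root of $G$. The coefficient of $\sigma$ is then nonzero, and $\sigma=\bar\xi_k-\xi+O(e^2+y^2)$.

If $\bar\xi_k=0$, then $G/w^2$ and $G'/w^2$ are $O(e^6/y^2)=O(e^2)$, while $h'$ is close to $-2$. The coefficient is again nonzero. Since

$$\xi+\frac{h}{h'}=-2+\frac{3\xi^2}{2\xi-2},$$

we obtain $\sigma=-2-\xi+O(e^2)$.

In both cases $x$ is regular and has the stated null space. The estimate for $\xi^+$ follows from $\xi^+=\xi+\sigma+d_k^2-s_y^2$.

The Gauss-Newton step is $(\sigma p/(2\|p\|^2),\,s_y)$. Since $|\sigma|\le3$ and $\|p\|\ge R_0-1$, its length is at most $\tau\delta_0/2+y<\tau\delta_0$. Finally,

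$$\tan|\varphi^+-\varphi|=\frac{\big(d_k^2-s_y^2-\sigma^2/(4\|p\|^2)\big)^{1/2}}{\|p\|+\sigma/(2\|p\|)}.$$

Up to $O(e+y)$, this equals $d_k/R_k$ when $\bar\xi_k\ne0$ and $(R^2-1)^{-1/2}$ when $\bar\xi_k=0$. In each case that value is $\tan\omega_k$. The constants are uniform in $k$ because only finitely many pairs $(\bar\xi_k,d_k)$ occur. □

**Proof of Theorem 5.2:** For small $\kappa<1/(8K^2)$, let

$$U=\{x:\;0<y<\kappa,\;(\xi-\bar\xi_0)^2<\kappa y,\;|\varphi-\bar\varphi_0|<\kappa\}.$$

Starting from $x_0\in U$, define a sequence by taking the step of Lemma 7.2 for which $\varphi_{k+1}-\varphi_k$ and $\varphi_k$ have opposite signs. Put $e_k=|\xi_k-\bar\xi_k|$. If $e_k^2<\kappa y_k$ and $y_k<\kappa$, then

$$e_{k+1}\le2K\kappa y_k,\qquad e_{k+1}^2<\tfrac12\kappa y_k^2\le\kappa y_{k+1},\qquad0<y_{k+1}\le\kappa y_k.\tag{7.3}$$

Thus the lemma applies at every step, and $\sum_k(e_k+y_k)=O(\kappa)$.

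We have $\bar\varphi_{k+1}=\bar\varphi_k-\operatorname{sign}(\bar\varphi_k)\,\omega_k$ and $|\bar\varphi_k|\ge\omega/2$. For small $\kappa$, induction shows that $\varphi_k$ has the sign of $\bar\varphi_k$ and that the increments of $\varphi_k-\bar\varphi_k$ are $O(e_k+y_k)$. This difference is therefore uniformly $O(\kappa)$, and it converges. Hence the even and odd subsequences converge to feasible points, one with $\xi=0$ and one with $\xi=-1$.

Let $b=\frac12\delta_0\sin(\omega/2)$. The first coordinate of $\bar p_{k+1}-\bar p_k$ has modulus at least $2b$, and so does $\sin\bar\varphi_k$. For small $\kappa$, the first coordinate of $s_k$ and $\sin\varphi_k$ thus have modulus at least $b$. In particular, the limit with $\xi=-1$ is not a first-order point. It is regular because $G'(-1)\ne0$.

By (7.3) and $\|C_k\|\ge y_k$, we have $\|C_{k+1}\|=O(\kappa)\|C_k\|$. Fix $\kappa$ so small that, in addition,

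$$\|C_k\|\le1,\qquad2\|C_{k+1}\|^2/\|C_k\|^2\le(1-\eta_2)/2\qquad\text{for all }k.$$

Set $\Gamma_0=5/(b(1-\eta_2))$. Suppose that a standard algorithm has reached $x_k$ with radius $d_k$. It takes the Gauss-Newton step as $s^n$. Inside the trust region, the derivative of $q_k$ along $W$ is $\Gamma\sin\varphi_k+W^TH_ks$. This has the sign of $\varphi_k$, because $\Gamma b>M$. The model is therefore strictly monotone on the tangential segment, and the trial step is $s_k$.

By (6.6),

$$\frac{Ared}{Pred}\ge1-\frac{3M/2}{\Gamma b-3M/2}-\frac{1-\eta_2}{2}\ge\eta_2 .$$

The step is accepted, and the next radius is $d_{k+1}$. The theorem follows by induction. □

## 8 Thin Stationary Subsequences

Consider (5.2) with exact steps and $\lambda_k=0$. Equations (6.7) become

$$s_y+2vs_v=-w,\qquad(2uz+w^2)s_u+u^2s_z=w^2(1+u)-u^2z.\tag{8.1}$$

For every step $s$ we have

$$w^+=w+\nabla w^Ts+s_v^2.\tag{8.2}$$

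At $(1,0,0,0)$, the constraint gradients are the unit vectors in the $y$ and $z$ directions. We can therefore fix a closed ball $B$ about this point on which:

- every point is regular;
- the Gauss-Newton step has length at most $2\|C\|$;
- the projection of $\nabla f$ onto the null space is nonzero, and its $v$-coordinate is at least half its length.

The ball $B$ contains no stationary point. The following lemma shows that a large penalty parameter keeps the iterates almost still for any prescribed number of iterations.

**Lemma 8.1** *For every integer $N\ge0$ and every $\gamma>0$ there is $\rho^*\ge1$ with the following property. Suppose that $x_k$ is feasible, the ball of radius $\gamma$ about $x_k$ lies in $B$, and $\rho_{k-1}\ge\rho^*$. Then the next $N$ iterations with $H=I$ are well defined, and their steps have total length at most $\gamma$.*

**Proof:** While the iterates remain in $B$, each iteration finds an acceptable step, as observed after Lemma 6.1. Since $Ared>0$,

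$$\|C_{i+1}\|^2\le\|C_i\|^2+\sqrt2\,\delta_{\max}/\rho^*.$$

During the first $N$ iterations, $\|C_i\|$ is thus at most $\nu=(\sqrt2N\delta_{\max}/\rho^*)^{1/2}$.

Consider one of the accepted steps. Its linearized residual has norm at most $\nu$, so (8.2) gives $s_v^2\le2\nu$. The normal component is orthogonal to the null space and is no longer than the Gauss-Newton step, so $\|s^n\|\le2\nu$. Because $H=I$, the tangential component is a multiple of the projection of $\nabla f$. Hence $\|s^t\|\le2(|s_v|+2\nu)$, and

$$\|s\|\le6\nu+2\sqrt{2\nu}.$$

Choose $\rho^*$ so that $N$ times this bound is at most $\gamma$. By induction the iterates remain in $B$, and the lemma follows. □

**Proof of Theorem 5.3:** For vectors with $g^Ts>0$, the BFGS matrix

$$H(s,g)=I-\frac{ss^T}{s^Ts}+\frac{gg^T}{g^Ts}$$

is positive definite, depends continuously on $(s,g)$, and maps $s$ to $g$. Suppose that $s$ solves (8.1), $\|s\|<2$, and $\nabla f+g$ lies in the range of $\nabla C$. Then $s$ is the SQP step for this matrix. Since $\tau\delta_{\min}\ge2$, it is also the first exact trial step of the iteration.

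Changing finitely many elements of $\mathcal S$ does not affect the assertion. We may thus write $\mathcal S=\{k_0<k_1<\cdots\}$ with $k_0=0$. Let $N_j=k_{j+1}-k_j-2$ and $\gamma_j=2^{-j}\gamma$, where $\gamma>0$ is small and independent of $\mathcal S$. Let $\rho_j^*$ be given by Lemma 8.1 for $N_j$ and $\gamma_j$.

We construct the run so that $x_{k_j}$ satisfies

$$u=0,\qquad0<w^2\le1/\rho_j^*,\qquad|w|+|z|=O(\gamma_j),\qquad|v|\le2\sum_{i<j}\gamma_i,\tag{8.3}$$

with an absolute constant in the third condition. For $j=0$, take $x_0=(0,0,y_0,0)$ with $y_0>0$ small. The passage from $k_j$ to $k_{j+1}$ has three stages.

*Leaving the nonregular set.* At $x_{k_j}$, the second equation of (8.1) is $s_u=1$. Take

$$s=(1,0,-w,-z),\qquad g=(1,-1,0,0),\qquad H=H(s,g).$$

By Lemma 6.3, $\nabla f+g=(2,0,0,0)$ lies in the range of $\nabla C$, so $s$ is the trial step. It leads to the feasible point $(1,v,-v^2,0)$. Here $E=3/2$ and $f^+-f=1$. By (6.5), $Ared-Pred=1/2$, and the step is accepted. The penalty update gives

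$$\rho_{k_j}\ge\frac{3}{w^2+w^4}\ge\rho_j^* .$$

*Waiting.* Perform $N_j$ iterations with $H=I$. Since $|v|\le4\gamma$, Lemma 8.1 applies for small $\gamma$. These iterations move the point by at most $\gamma_j$.

*Returning.* At the resulting point $x_{k_{j+1}-1}$, the quantities $u-1$, $w$, and $z$ are $O(\gamma_j)$. For $0<\zeta\le\gamma_j$, take

$$s=\Big(-u,\;\zeta,\;-w-2v\zeta,\;z+\frac{w^2(1+2u)}{u^2}\Big),\qquad g=-\nabla f,\qquad H=H(s,g).$$

This step solves (8.1), and $g^Ts=u-\zeta>0$, so it is the trial step. We have $E=-(u-\zeta)/2<0$, so the penalty parameter keeps its current value, which does not depend on $\zeta$. Moreover, $u^+=0$, $z^+=O(\gamma_j)$, and $C^+=(\zeta^2,\zeta^4)$. By (6.5),

$$Ared-Pred=\tfrac12(u-\zeta)-\rho(\zeta^4+\zeta^8).$$

Choose $\zeta$ so small that this is positive and $\zeta^4\le1/\rho_{j+1}^*$. The step is accepted, and (8.3) holds for $j+1$.

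During these stages $v$ changes by at most $2\gamma_j$, so $v_k$ converges to some $\bar v$. The asserted limits hold with

$$x_S=(0,\bar v,-\bar v^2,0),\qquad x_R=(1,\bar v,-\bar v^2,0)\in B.$$

Both points are feasible, and the gradient of the second constraint vanishes at $x_S$.

In the first and third stages, $g$ is fixed and $s$ is within $O(\gamma)$ of $(1,0,0,0)$ and $(-1,0,0,0)$, respectively. All the matrices used therefore lie in a compact set of positive definite matrices that does not depend on $\mathcal S$. □

## 9 Stationarity of All Limit Points

Throughout this section we assume A1–A3 and consider an infinite run. The letters $c$ and $K$ denote positive constants that do not depend on the iteration or the trial. Since $D\ge0$, every trial satisfies

$$E\le-[q_k(s^n)-q_k(s)]+K\|s^n\|+\|\Delta\lambda\|\,\|C_k\|.\tag{9.1}$$

The first lemma treats infeasible limit points. Its proof uses a scaled merit function, as in Byrd, Gilbert, and Nocedal (2000)[3].

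**Lemma 9.1** *We have $\nabla C_kC_k\to0$. If $\rho_k\to\infty$, then $\|C_k\|$ converges.*

**Proof:** Let $\underline\ell$ be a lower bound for $\{\ell_k\}$, and put $\psi_k=(\ell_k-\underline\ell)/\rho_{k-1}+\|C_k\|^2\ge0$. Since $\rho_k\ge\rho_{k-1}$, (2.2), (6.1), and (6.4) give

$$\psi_k-\psi_{k+1}\ge Ared_k/\rho_k\ge\tfrac12\eta_1D_k(s_k)\ge c\|\nabla C_kC_k\|^2.$$

Thus $\psi_k$ converges, and both assertions follow. □

The second lemma shows that movement near a non-stationary feasible point costs a proportional amount of merit, however large $\rho$ is. The use of a rejected trial in its proof follows [6] and [8].

**Lemma 9.2** *Let $\bar x$ be feasible and not stationary. There are $c>0$ and a closed ball about $\bar x$, containing no stationary point, such that $Pred_k\ge c\|s_k\|$ whenever $x_k$ lies in the ball.*

**Proof:** The point $\bar x$ is regular and is not a first-order point. On a small ball about it we therefore have

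$$\|s^n\|\le K\|C_k\|,\qquad\|\nabla C_kC_k\|\ge c\|C_k\|,\qquad\|W_k^T\nabla q_k(s^n)\|\ge c.$$

By (6.2), (9.1), and $\delta\le\delta_{\max}$, we get $E\le-c\delta+K\|C_k\|$. Hence there are $\beta\in(0,1]$ and $c_1>0$ such that

$$\|C_k\|\le\beta\delta\quad\text{implies}\quad Pred\ge c_1\delta.\tag{9.2}$$

Shrink the ball so that $\|C\|\le\beta\delta_{\min}$ on it. The first trial then satisfies the hypothesis of (9.2). If the accepted trial also does, we are done.

Otherwise, let $s'$ be the last trial step of iteration $k$ that satisfies this hypothesis. It was rejected, so (6.3) and (9.2) give

$$(1-\eta_1)c_1\|s'\|\le K_3\rho_k\|s'\|^2.$$

The following radius, $\alpha_1\|s'\|$, is less than $\|C_k\|/\beta$. Together these inequalities yield $\rho_k\|C_k\|\ge c_2>0$. For the accepted trial, (2.2) and (6.1) now give

$$Pred_k\ge c\,\rho_k\|C_k\|\min\{\|C_k\|,\delta\}\ge c\,c_2\,\beta\,\|s_k\|.\qquad\square$$

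**Proof of Theorem 5.4:** The assertion about infeasible limit points follows from Lemma 9.1.

Assume (5.3), and put $\Phi_k=\Phi(x_k,\lambda_k;\rho_{k-1})$. This sequence is bounded below, and

$$\Phi_k-\Phi_{k+1}=Ared_k-(\rho_k-\rho_{k-1})\|C_k\|^2.$$

Hence $\sum_kPred_k<\infty$. We conclude by a path-length argument like that of Thomas [14]. Suppose that $\bar x$ is a feasible non-stationary limit point, and let $2r$ be the radius of the ball in Lemma 9.2. Choose $k$ with $\|x_k-\bar x\|<r$ and $\sum_{i\ge k}Pred_i<cr$. By that lemma, all later iterates stay in the ball. The run then has no stationary limit point, contrary to Theorem 4.2.

We turn to cases (a)–(c). If $\{\rho_k\}$ is bounded, (5.3) holds. If it is unbounded and $\lim\|C_k\|>0$, all limit points are infeasible. By Lemma 9.1, we may therefore assume that $C_k\to0$.

It is enough to find $\nu\in[1,2)$ such that, for large $k$, every raised value of the penalty parameter satisfies

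$$\rho=2E/D+\hat\rho\le K\|C_k\|^{-\nu}.\tag{9.3}$$

Indeed, a tail of the series (5.3) is then bounded by a constant times

$$\sum_k(\rho_k-\rho_{k-1})\rho_k^{-2/\nu}\le\int_1^\infty\rho^{-2/\nu}\,d\rho<\infty.$$

In case (a), the smallest singular value of $\nabla C_k$ is bounded away from zero for large $k$. Then (2.1) and (9.1) give $E\le K\|C_k\|$, while (6.1) and (6.4) give $D\ge c\|C_k\|^2$. Thus (9.3) holds with $\nu=1$.

In cases (b) and (c), we claim that $E\le K\|s^{cp}\|$ whenever $D>0$. In case (c) this follows at once from (9.1). In case (b), $s^{mn}=s^{cp}$, and this step has length $\min\{|C_k|/\|\nabla C_k\|,\tau\delta\}$. Both $\|s^n\|$ and $\delta|C_k|$ are therefore $O(\|s^{cp}\|)$, and the claim follows again from (9.1).

The Cauchy step does not pass the maximizer of the concave quadratic $D_k$ along its direction. Hence $D_k(s^{cp})\ge\|\nabla C_kC_k\|\,\|s^{cp}\|$, and (2.1) gives

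$$E/D\le K/\|\nabla C_kC_k\|.$$

Łojasiewicz's gradient inequality [9] states that near a zero of a real analytic function $F$, one has $\|\nabla F\|\ge c|F|^\vartheta$ for some $c>0$ and $\vartheta\in[\frac12,1)$. Apply it to $F=\|C\|^2$, and cover the feasible part of $\Omega$ by finitely many such neighborhoods. For large $k$ we obtain $\|\nabla C_kC_k\|\ge c\|C_k\|^\nu$ with some $\nu\in[1,2)$. This proves (9.3). □

## 10 Summary and Concluding Remarks

Without regularity, the subsequence in El-Alem's theorem cannot be replaced by the whole sequence. It cannot even be given a guaranteed frequency. The failure occurs for polynomial problems with two constraints and exact steps.

On analytic problems with a constant multiplier, the failure depends on how the normal step is computed. On problem (5.1), the Gauss-Newton step produces a non-stationary limit point. The less accurate Cauchy step produces none in any infinite run satisfying A1–A3.

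The examples also bear on the tests (2.3). In Theorem 5.1, with orthonormal $W_k$, the reduced gradient has norm alternately close to $1$ and to $2+12\theta$, and every step has length close to $1$. Neither test is ever met with a small tolerance. In Theorem 5.3, if $\mathcal S$ has unbounded gaps, the test on the step length is eventually met for every positive tolerance. For a small tolerance this happens inside a ball that contains no stationary point.

The two cycles do not depend on the penalty term being quadratic. Suppose that the squares are dropped from the norms in $\Phi$ and $D_k$, as in the merit function of Lalee, Nocedal, and Plantenga (1998)[10], and that the rest of Section 2.2 is unchanged. The last term of (6.6) becomes $2\|C^+\|/\|C_k\|$, and the proofs of Theorems 5.1 and 5.2 go through with this change.

We have not settled the case of one analytic constraint with arbitrary bounded multiplier estimates. Theorem 5.4(b) covers it only when the change in the multiplier is of the order of the step.
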